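# A Symmetry Proof of Monotonicity for Non-negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Seung gave two multiplicative algorithms for non-negative matrix factorization (NMF), one for the squared error and one for the generalized Kullback-Leibler divergence. When the factors are updated in turn from a point of finite cost, the cost falls strictly unless it is stationary with respect to the nonzero entries. Both results are proven here by exchanging two summation indices, which turns the decrease into a sum of visibly non-negative terms. Each proof uses a single inequality: $x^2-xy+y^2\ge0$ for the squared error, and $\log t\le t-1$ for the divergence. No auxiliary function, minimization, matrix inequality or Jensen's inequality is needed. The same formulas give the case of equality and allow zeros in the data and the factors.

## 1 Introduction

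Non-negative matrix factorization describes data as sums of parts [1]. Its best known algorithms are the multiplicative updates of Lee and Seung, whose two theorems [2] state that these updates never raise the cost and say when they leave it unchanged.

The usual proofs have two stages. The new cost is bounded by an intermediate quantity, and that quantity is then compared with the old cost. Here we dispense with the intermediate quantity. We write the decrease as a sum over *pairs* of parts, with weights that are symmetric in the pair. Any antisymmetric expression can be added to the summand without changing the total, and a suitable choice makes every term non-negative.

For the squared error this symmetry already appears inside a lemma of [2], and we only remove the construction around it. Our main point is that the same step also proves the theorem for the divergence. To our knowledge, that proof is new.

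## 2 Non-negative matrix factorization

The task is as follows.

> **NMF** Approximate a non-negative $n\times m$ matrix $V$ by a product of non-negative matrices $W$ and $H$, of sizes $n\times r$ and $r\times m$:

$$V\approx WH. \tag{1}$$

With one factor held fixed, the algorithms of [2] reduce to older methods of image reconstruction [3, 4, 5], which De Pierro analyzed with auxiliary functions [6]. Kompass [7] and Févotte and Idier [8] treated families of costs containing both cases, using auxiliary functions built from Jensen's inequality. Recent work uses the same method [9, 10]. For the squared error, Pav gives a short proof of the required matrix inequality by diagonal dominance [11].

Closer to our approach are direct estimates of the decrease, such as those of Cover for the logarithmic cost [12] and Eggermont for the quadratic one [13]. Closest is the work of Finesso and Spreij [14], who follow Csiszár and Tusnády [15] in lifting the problem to larger arrays. From two Pythagorean identities they obtain the decrease, for a variant of the divergence algorithm, as a sum of two divergences. None of these results is used in our proofs.

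## 3 Cost functions

The two measures of error are

$$\|A-B\|^2=\sum_{ij}(A_{ij}-B_{ij})^2,\qquad D(A\|B)=\sum_{ij}\Big(A_{ij}\log\frac{A_{ij}}{B_{ij}}-A_{ij}+B_{ij}\Big). \tag{2}$$

A term of $D$ with $A_{ij}=0$ equals $B_{ij}$, and a term with $A_{ij}>0=B_{ij}$ is infinite. The costs to be reduced are $\|V-WH\|^2$ and $D(V\|WH)$, over $W,H\ge0$.

**Definition 1** *A pair $(W,H)$ is* stationary *for a cost if the partial derivative with respect to every nonzero entry of $W$ and $H$ vanishes.*

For positive factors this means that the gradient is zero. The term is not defined in [2], and Section 7 shows why it must be read in this way when zeros are present.

## 4 Multiplicative update rules

An *iteration* updates one factor and then the other, each time using the latest values. Quotients $V_{i\mu}/(WH)_{i\mu}$ with $V_{i\mu}=0$ are read as zero, and an entry whose multiplier has a zero denominator is left unchanged. These are the two theorems of [2].

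**Theorem 1** *Let $V,W,H\ge0$. An iteration of*

$$H_{a\mu}\leftarrow H_{a\mu}\frac{(W^TV)_{a\mu}}{(W^TWH)_{a\mu}}\qquad W_{ia}\leftarrow W_{ia}\frac{(VH^T)_{ia}}{(WHH^T)_{ia}} \tag{3}$$

*preserves $\|V-WH\|^2$ if $(W,H)$ is stationary, and strictly lowers it otherwise.*

**Theorem 2** *Let $V,W,H\ge0$, with $D(V\|WH)$ finite. An iteration of*

$$H_{a\mu}\leftarrow H_{a\mu}\frac{\sum_iW_{ia}V_{i\mu}/(WH)_{i\mu}}{\sum_kW_{ka}}\qquad W_{ia}\leftarrow W_{ia}\frac{\sum_\mu H_{a\mu}V_{i\mu}/(WH)_{i\mu}}{\sum_\nu H_{a\nu}} \tag{4}$$

*preserves $D(V\|WH)$ if $(W,H)$ is stationary, and strictly lowers it otherwise.*

The proofs are in Section 6 and use the following notation. Let $v$ and $h$ be matching columns of $V$ and $H$. Both rules take the form $h'_a=\rho_ah_a$ with $\rho_a=p_a/q_a$, where $p_a$ and $q_a$ are the displayed numerator and denominator. If $q_a=0$, then $\rho_a=1$ by convention. In that case $W_{ia}h_a=0$ for all $i$, so $h_ap_a=0$. Hence we always have

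$$h_ap_a=\rho_ah_aq_a. \tag{5}$$

An entry $h_a$ *moves* exactly when $h_aq_a>0$ and $\rho_a\ne1$. The old and new reconstructions are written $y=Wh$ and $y'=Wh'$.

## 5 One inequality versus two

An auxiliary function $G$ proves that a cost $F$ decreases through the chain $F(h')\le G(h',h)\le F(h)$. The first link needs Jensen's inequality or a matrix inequality, and the second needs an analysis of $G$.

The shortest earlier argument that we know for the divergence, essentially Cover's [12], does not name $G$ but keeps both links:

$$D(v\|y)-D(v\|y')\ \ge\ \sum_ah_aq_a(\rho_a\log\rho_a-\rho_a+1)\ \ge\ 0. \tag{6}$$

Here the first step is Jensen's inequality and the second is $\log t\le t-1$. If Jensen's inequality is taken as known, this argument is about as long as ours. Our simplification is that, at the price of one more summation index, the second inequality alone suffices. That inequality cannot be avoided, because it is Theorem 2 itself for the $1\times1$ matrices $V=W=1$, $H=t$.

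To see the idea, note that the difficult term is $\sum_iv_i\log(y_i/y'_i)$. Applying $\log t\le t-1$ immediately leaves $y'_i$ in a denominator. So we first multiply the argument of the logarithm by $\rho_b/\rho_a$, which changes nothing on average if $a$ and $b$ are weighted alike. Once the logarithm is removed, summing over $b$ cancels $y'_i$, and summing over $i$ cancels $\rho_a$.

## 6 Proofs of monotonicity

It suffices to show that *the cost of a column falls strictly whenever an entry of $h$ moves*.

Indeed, the derivative of the cost with respect to $h_a$ is $2(q_a-p_a)$ for the squared error and $q_a-p_a$ for the divergence. By Eq. (5), an entry therefore moves exactly when both it and its derivative are nonzero. The cost is a sum over columns, and the rule for $W$ is the rule for $H$ applied to $V^T\approx H^TW^T$. So nothing moves at a stationary pair. At any other pair, either the first update moves an entry, or it leaves the pair unchanged and the second update moves one.

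**Proof of Theorem 1:** Put $e_a=\rho_a-1$ and $M_{ab}=h_a(W^TW)_{ab}h_b$. These weights are non-negative and symmetric, with $\sum_bM_{ab}=h_aq_a$. By Eq. (5),

$$h_a\big(W^T(v-y)\big)_a=h_a(p_a-q_a)=e_a\sum_bM_{ab}.$$

Since $h'_a-h_a=e_ah_a$, it follows that

$$\begin{aligned}\|v-y\|^2-\|v-y'\|^2&=2(y'-y)^T(v-y)-\|y'-y\|^2\\&=\sum_{ab}M_{ab}\,(2e_a^2-e_ae_b)\\&=\sum_{ab}M_{ab}\,(e_a^2-e_ae_b+e_b^2),\end{aligned} \tag{7}$$

where the last step exchanges $a$ and $b$ in one copy of $e_a^2$. The final bracket is positive unless $e_a=e_b=0$. If $h_a$ moves, then $e_a\ne0$ and some $M_{ab}>0$, so the sum is positive. ∎

**Proof of Theorem 2:** Since the cost is finite, $v_i>0$ implies $y_i>0$. For these $i$ put $\lambda_{ia}=W_{ia}h_a/y_i$, and omit the other $i$ from sums that have a factor $v_i$. The definitions and Eq. (5) give

$$\sum_b\lambda_{ib}=1,\qquad\sum_b\lambda_{ib}\rho_b=\frac{y'_i}{y_i},\qquad\sum_iv_i\lambda_{ia}=\rho_ah_aq_a. \tag{8}$$

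Define

$$M_{iab}=v_i\lambda_{ia}\lambda_{ib},\qquad t_{iab}=\frac{y_i}{y'_i}\,\frac{\rho_b}{\rho_a}, \tag{9}$$

keeping only the triples with $M_{iab}>0$. For these, Eq. (8) shows that $\rho_a,\rho_b,y'_i>0$ and that $\sum_b\lambda_{ib}t_{iab}=1/\rho_a$. Recalling that $q_a=\sum_iW_{ia}$, we find

$$\begin{aligned}\sum_{iab}M_{iab}\,t_{iab}&=\sum_{a:\,\rho_a>0}\frac1{\rho_a}\sum_iv_i\lambda_{ia}=\sum_{a:\,\rho_a>0}h_aq_a=\sum_iy_i-Z,\\ \sum_{iab}M_{iab}&=\sum_a\rho_ah_aq_a=\sum_iy'_i,\\ \sum_{iab}M_{iab}\log t_{iab}&=\sum_iv_i\log\frac{y_i}{y'_i}.\end{aligned}$$

Here $Z=\sum_{a:\,\rho_a=0}h_aq_a\ge0$, which is zero for positive data. In the third line, $\log\rho_b-\log\rho_a$ cancels on exchanging $a$ and $b$. Subtracting the second and third lines from the first yields

$$D(v\|y)-D(v\|y')=Z+\sum_{iab}M_{iab}\,(t_{iab}-1-\log t_{iab}). \tag{10}$$

The bracket is positive unless $t_{iab}=1$, where it is zero. Suppose that $h_a$ moves. If $\rho_a=0$, then $Z>0$. Otherwise $v_i\lambda_{ia}>0$ for some $i$, by Eq. (8). For this $i$ the numbers $t_{iab}$ have weighted mean $1/\rho_a\ne1$, so one of them differs from $1$. In both cases the decrease is positive. ∎

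## 7 Discussion

Equations (7) and (10) give the exact decrease under the two rules, and each follows from one exchange of indices. When $Z=0$, Eq. (10) says that the decrease in divergence is itself a single divergence, that of the array $M_{iab}$ from the array $M_{iab}t_{iab}$.

Our conventions do not weaken the theorems. The factors must be updated in turn: for $V=1$ and $W=H=1/2$, a simultaneous update changes $WH$ from $1/4$ to $4$ and raises both costs. Stationarity must also be restricted to the nonzero entries. Take

$$V=\begin{pmatrix}2&0&1\\0&2&1\end{pmatrix},\qquad W=\begin{pmatrix}1&1&0\\1&0&1\end{pmatrix},\qquad H=\begin{pmatrix}1&1&0\\0&0&1\\0&0&1\end{pmatrix}.$$

Every entry of $WH$ is $1$, all denominators are positive, and both algorithms fix the pair. Yet both costs have a negative derivative with respect to $H_{21}$. The equality statements would thus be false if stationarity on the boundary meant a vanishing gradient, or the Karush-Kuhn-Tucker conditions.

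Outside its two theorems, [2] also asserts convergence to a local optimum. This is known not to follow from monotonicity [16], and we do not claim it. In fact it fails for some positive starting points. Let $J$ be the $2\times2$ matrix of ones, and put $E=2I-J$ and $V=2J+E$. Since $JE=EJ=0$, both algorithms fix $W=H=J$. But $W=H=J+\epsilon E$ has product $2J+2\epsilon^2E$, which lowers both costs for small $\epsilon\ne0$.

## References

[1] Lee, DD & Seung, HS (1999). Learning the parts of objects by non-negative matrix factorization. *Nature* **401**, 788–791.

[2] Lee, DD & Seung, HS (2001). Algorithms for non-negative matrix factorization. *Advances in Neural Information Processing Systems* **13**, 556–562.

[3] Richardson, WH (1972). Bayesian-based iterative method of image restoration. *J. Opt. Soc. Am.* **62**, 55–59.

[4] Lucy, LB (1974). An iterative technique for the rectification of observed distributions. *Astron. J.* **79**, 745–754.

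[5] Daube-Witherspoon, ME & Muehllehner, G (1986). An iterative image space reconstruction algorithm suitable for volume ECT. *IEEE Trans. Med. Imaging* **5**, 61–66.

[6] De Pierro, AR (1993). On the relation between the ISRA and the EM algorithm for positron emission tomography. *IEEE Trans. Med. Imaging* **12**, 328–333.

[7] Kompass, R (2007). A generalized divergence measure for nonnegative matrix factorization. *Neural Comput.* **19**, 780–791.

[8] Févotte, C & Idier, J (2011). Algorithms for nonnegative matrix factorization with the β-divergence. *Neural Comput.* **23**, 2421–2456.

[9] Hood, J & Schein, A (2026). Near-universal multiplicative updates for nonnegative einsum factorization. arXiv:2602.02759.

[10] Lesens, D, Cohen, JE & Uçar, B (2026). An efficient Newton algorithm for nonnegative matrix factorization with the Kullback-Leibler divergence. arXiv:2607.13919.

[11] Pav, SE (2024). An iterative algorithm for regularized non-negative matrix factorizations. arXiv:2410.22698.

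[12] Cover, TM (1984). An algorithm for maximizing expected log investment return. *IEEE Trans. Inform. Theory* **30**, 369–373.

[13] Eggermont, PPB (1990). Multiplicative iterative algorithms for convex programming. *Linear Algebra Appl.* **130**, 25–42.

[14] Finesso, L & Spreij, P (2006). Nonnegative matrix factorization and I-divergence alternating minimization. *Linear Algebra Appl.* **416**, 270–287.

[15] Csiszár, I & Tusnády, G (1984). Information geometry and alternating minimization procedures. *Statistics & Decisions*, Suppl. **1**, 205–237.

[16] Lin, C-J (2007). On the convergence of multiplicative update algorithms for nonnegative matrix factorization. *IEEE Trans. Neural Netw.* **18**, 1589–1596.
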